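# COST-WEIGHTED CROSS-ENTROPY ON 4d CANDIDATES: EXACT REGRET BOUNDS FOR DIFFUSION-BASED DECISION-FOCUSED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Cost-Weighted Cross-Entropy* (*CWCE*) trains a generative model to reproduce the relative expected costs of decisions. Its existing regret guarantee requires summing the loss over every feasible decision, and the bound grows with the total cost of all those decisions. We remove both dependencies. For costs of rank $d$, we construct at most $4d$ candidate decisions on which CWCE gives exactly the same optimal regret bound as the full sum. If the joint excess risk is $\epsilon$, the CWCE weight is $\lambda$, and the optimal expected cost is $L^*$, then regret is at most $2\sqrt{L^*\epsilon/\lambda}+2\epsilon/\lambda$. The exact bound needs at least $3d-8$ candidates in the worst case, and we determine up to constant factors what is lost with any smaller number. The candidates must depend on the model: a fixed set can fail when it omits just one decision. For costs that are not of low rank, we show that distributional error matters only through the residual of a low-rank approximation, and we give a matching lower bound.

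## 1 INTRODUCTION

Many predictions are made in order to choose among a very large number of actions, such as portfolios, routes, or advertising placements. *Decision-Focused Learning* (*DFL*) judges a model by the cost of the action it recommends (Elmachtoub & Grigas, 2022). Generative versions learn a conditional outcome distribution and optimize against it (Wang et al., 2026; Zhao et al., 2026). Training usually relies on a surrogate loss, so one needs to know how much regret a small surrogate risk still allows.

Anonymous (2026) introduced CWCE and added it, with weight $\lambda$, to the diffusion loss. Their main result, Theorem 4.2 of that paper, states that joint excess risk at most $\epsilon$ implies

$$\mathrm{Regret}\le\sqrt{2B\epsilon/\lambda},\tag{1}$$

where $B$ bounds the sum of the expected costs of all decisions. In combinatorial problems, both $B$ and the number of terms in the loss are typically exponential. Their implementation therefore uses a cache of candidate decisions, as in Mulamba et al. (2021) and Mandi et al. (2022). Eq. (1) says nothing about regret against decisions outside that cache.

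Several lines of work bear on these difficulties. The calibration function of cross-entropy for classification is known exactly (Bartlett et al., 2006; Mao et al., 2023). Foster & Krishnamurthy (2021) showed that log-loss regression on all actions gives *first-order* regret, which scales with the optimal cost. Low-rank losses admit calibration bounds that avoid the size of the output space (Osokin et al., 2017; Nowak-Vila et al., 2019). In contextual bandits, Zhu et al. (2022) handle large action sets with spanners reweighted by the current prediction, and a recent preprint (arXiv:2612.34157) studies first-order guarantees for large action spaces. We therefore claim no priority for the general idea of combining first-order and dimension-dependent rates.

This paper asks an exact question: how many terms of the unweighted CWCE loss must be kept for its best possible regret bound to survive unchanged? The answer lies between $3d-8$ and $4d$, however many decisions there are. Our construction divides each decision's features by its predicted cost and then selects a maximum-volume subset. The selection principle is known (Mikhalev & Oseledets, 2018; Bhaskara et al., 2023). The new step is to show that the selected terms of the cross-entropy together dominate the missing term of the unknown optimal decision, with no loss of constants.

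Our contributions are the following. *(i)* We prove the optimal regret bound for the joint objective using only $4d$ candidates. It implies Eq. (1) from a weaker hypothesis. *(ii)* We show that fixed candidate sets cannot achieve this bound, and we determine the trade-off between the number of candidates and the guarantee. *(iii)* We extend the bound to costs of arbitrary rank, with a matching lower bound, and to finite samples. The paper is theoretical and reports no experiments.

## 2 DIFFUSION-BASED DFL WITH CANDIDATE SETS

**Stochastic decision problem.** Let $(x,y)\sim q$, let $\mathcal Z$ be a finite decision set, and let $f(y,z)\ge0$ be the cost. The true distribution and a model $p(y\mid x)$ induce the expected-cost profiles

$$u(z)=\mathbb E_{y\sim q(\cdot|x)}f(y,z),\qquad v(z)=\mathbb E_{y\sim p(\cdot|x)}f(y,z),$$

whose dependence on $x$ we suppress. Let $z^*$ minimize $u$ and $\hat z$ minimize $v$, with ties broken by a fixed order. Define

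$$L^*=\mathbb E_x\,u(z^*),\qquad \mathrm{Regret}_q(p)=\mathbb E_x[u(\hat z)-u(z^*)].$$

We assume that $u$, $v$ and $L^*$ are finite and that $v$ is not identically zero.

**Rank of the cost.** The rank of $f$ is the dimension of the span of the functions $f(y,\cdot)$. Rank at most $d$ means that each of them is a linear function of some feature vector $\psi(z)\in\mathbb R^d$. The dependence on $y$ may be nonlinear and unbounded. The rank never exceeds $|\mathcal Z|$. Choosing $b$ of $m$ items with additive costs has rank at most $m$, and adding pairwise interactions gives rank $O(m^2)$.

**CWCE on a candidate set.** For $\mathcal S\subseteq\mathcal Z$, write $v(\mathcal S)=\sum_{s\in\mathcal S}v(s)$, which we require to be positive. The loss of Anonymous (2026), restricted to $\mathcal S$, is

$$\mathcal L^{\mathcal S}_{\rm CW}(p;x,y)=-\sum_{s\in\mathcal S}f(y,s)\log\frac{v(s)}{v(\mathcal S)}.$$

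Let $\mathrm{kl}(a,c)=a\log(a/c)-a+c\ge0$, with $\mathrm{kl}(0,c)=c$ and $\mathrm{kl}(a,0)=\infty$ for $a>0$. The conditional excess loss of $p$ over $q$, both evaluated on $\mathcal S$, is

$$D_{\mathcal S}=\sum_{s\in\mathcal S}u(s)\log\frac{u(s)/u(\mathcal S)}{v(s)/v(\mathcal S)}=\min_{c_0\ge0}\sum_{s\in\mathcal S}\mathrm{kl}\big(u(s),c_0v(s)\big).\tag{2}$$

The minimum is attained at $c_0=u(\mathcal S)/v(\mathcal S)$. The second expression shows that $D_{\mathcal S}$ cannot decrease when candidates are added.

**Joint excess risk.** Fix a finite noise schedule $\bar\alpha_t\in(0,1)$. As in Anonymous (2026), $\mathcal L_{\rm DM}(p)$ is the squared noise-prediction error, under $q$, of the denoiser that is optimal for $p$. The conditional mean minimizes squared error, so $\Delta_{\rm DM}=\mathcal L_{\rm DM}(p)-\mathcal L_{\rm DM}(q)\ge0$.

A *candidate rule* chooses $\mathcal S$ measurably from $p$ and $x$, without access to $q$. We write

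$$\Delta^{\mathcal S}_{\rm CW}=\mathbb E_xD_{\mathcal S},\qquad \Delta^{\mathcal S}_{\rm joint}=\Delta_{\rm DM}+\lambda\Delta^{\mathcal S}_{\rm CW},\qquad\lambda>0.$$

The hypothesis of Eq. (1) is $\Delta^{\mathcal Z}_{\rm joint}\le\epsilon$.

## 3 A CORE OF CANDIDATE DECISIONS

The candidates must carry information about $z^*$ even when they do not include it. We choose them to control *relative* errors in the predicted costs.

**Relative features.** Suppose $v(\hat z)>0$, and set

$$\omega(z)=v(\hat z)/v(z)\in(0,1],\qquad\phi(z)=\omega(z)\psi(z).$$

Call $T\subseteq\mathcal Z\setminus\{\hat z\}$ *$\theta$-spanning* if every $z\notin T\cup\{\hat z\}$ has a representation

$$\phi(z)=\sum_{s\in T}\alpha_s\phi(s),\qquad\|\alpha\|_2^2\le\theta.$$

**The core.** If $|\mathcal Z|\le4d$, let $\mathcal C_p(x)=\mathcal Z$. Otherwise choose $T\subseteq\mathcal Z\setminus\{\hat z\}$ of size $4d-1$ to maximize

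$$\det\sum_{s\in T}\phi(s)\phi(s)^\top,$$

computed in the span of $\{\phi(z):z\ne\hat z\}$, and let $\mathcal C_p(x)=T\cup\{\hat z\}$. Lemma B.2 shows that $T$ is $1/3$-spanning. In the degenerate case $v(\hat z)=0$, let the core consist of $\hat z$ and one decision of positive predicted cost.

**Practical construction.** A set of $4d$ decisions with the same guarantee can be found in time polynomial in $|\mathcal Z|$ and $d$. When $\mathcal Z$ is too large to list, $O(d^3\log d)$ calls to an optimization oracle give a set of at most $12d^2+1$ decisions with that guarantee. Appendix A describes both procedures.

## 4 THEORETICAL ANALYSIS

We first show why the candidates must follow the model. We then state the main bound, establish its optimality, and extend it to general costs and finite samples. Proofs are in Appendix B.

### 4.1 FIXED CANDIDATES DO NOT GUARANTEE DECISION ALIGNMENT

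**Theorem 4.1 (One Omitted Decision Can Cause Arbitrarily Large Regret).** *Let $1\le b<m$, let $\mathcal Z=\{z\in\{0,1\}^m:\sum_iz_i=b\}$, and let $f(y,z)=y^\top z$ for $y\in\mathbb R_+^m$. For every nonempty $\mathcal S\subsetneq\mathcal Z$ and all $\delta,R>0$, there are $q$ and $p$ such that*

$$L^*=0,\qquad D_{\rm KL}(q\|p)<\delta,\qquad\Delta^{\mathcal S}_{\rm joint}<\delta,\qquad\mathrm{Regret}_q(p)=R.$$

Thus a fixed set needs all $\binom mb$ decisions to bound regret in terms of $L^*$ and the excess risk, although the rank is at most $m$. Some decisions in the construction are very expensive, so the theorem does not exclude bounds that also depend on $B$. A related obstruction for Poisson regression coresets is due to Lie & Munteanu (2024).

### 4.2 EXCESS RISK ON THE CORE CONTROLS DECISION REGRET

For $0\le L\le L'$, define

$$\Phi(L,L')=L\log\frac{2L}{L+L'}+L'\log\frac{2L'}{L+L'},$$

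and set $\Phi(L,L')=0$ when $L\ge L'$. This is the homogeneous form of the logistic calibration function.

**Theorem 4.2 (The Optimal Regret Bound Holds on $4d$ Candidates).** *Let $f$ have rank at most $d$, and suppose $\mathcal S(x)\supseteq\mathcal C_p(x)$ for every $x$. If $\Delta^{\mathcal S}_{\rm joint}\le\epsilon$, then*

$$\Phi\big(L^*,\,L^*+\mathrm{Regret}_q(p)\big)\le\epsilon/\lambda.\tag{3}$$

*In particular,*

$$\mathrm{Regret}_q(p)\le2\sqrt{L^*\epsilon/\lambda}+2\epsilon/\lambda,\tag{4}$$

*and $\mathrm{Regret}_q(p)\le\sqrt{2B\epsilon/\lambda}$ whenever $\sum_{z\in\mathcal Z}\mathbb E_xu(z)\le B$.*

Regret is measured against all of $\mathcal Z$. The choice $\mathcal S=\mathcal Z$ is always allowed, so Theorem 4.2 contains Eq. (1) for every cost function. For that choice, Eq. (3) follows quickly from the two-class calculation. The substance of the theorem is that it remains true after all but $4d$ terms are deleted. Any existing cache acquires the guarantee once the core is added to it.

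To compare scales, suppose costs lie in $[0,1]$ and the excess per candidate is $\bar\epsilon=\epsilon/(\lambda|\mathcal S|)$. Eq. (1) with $B=|\mathcal Z|$ gives $|\mathcal Z|\sqrt{2\bar\epsilon}$. Eq. (4) on the core gives $4\sqrt{dL^*\bar\epsilon}+8d\bar\epsilon$. When $L^*=0$, Eq. (3) gives the linear rate $\mathrm{Regret}_q(p)\le\epsilon/(\lambda\log2)$.

### 4.3 THE BOUND IS EXACT AND THE CORE IS NEARLY MINIMAL

Let $\Gamma(k,d)$ be the infimum of the numbers $\Gamma$ with the following property: every cost of rank at most $d$ admits a rule using at most $k$ candidates such that, for all $p$ and $q$,

$$\Phi\big(L^*,L^*+\mathrm{Regret}_q(p)\big)\le\Gamma\,\Delta^{\mathcal S}_{\rm joint}/\lambda.$$

**Theorem 4.3 (The Price of Using $k$ Candidates).** *Let $d\ge2$.*

*(a) For all $L\ge0$ and $R>0$, there are rank-two instances with $L^*=L$ and regret $R$ in which $\Delta^{\mathcal Z}_{\rm joint}/\lambda$ is arbitrarily close to $\Phi(L,L+R)$.*

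*(b) If $k<d$, then $\Gamma(k,d)=\infty$. If $k\ge d$, then*

$$\max\Big\{1,\frac{d}{36(k-d+1)}\Big\}\le\Gamma(k,d)\le\max\Big\{1,\frac{6d}{k-d+1}\Big\}.$$

*(c) $\Gamma(k,d)=1$ for $k\ge4d$, and $\Gamma(k,d)>1$ for $k\le3d-9$.*

By part (a), Eq. (3) cannot be improved at any value of $L^*$ or of the regret, even using the diffusion term and every decision. Part (b) says that $d$ candidates lose a factor of order $d$, whereas $2d$ lose at most a constant.

### 4.4 DISTRIBUTIONAL FIDELITY IS NEEDED ONLY FOR THE RESIDUAL

Nonlinear costs can have large rank. Call $f$ *$(d,\sigma)$-structured* if

$$f(y,z)=g(y,z)+\langle\xi(y),\chi(z)\rangle,\qquad\|\xi(y)\|_2\le\sigma,\quad\|\chi(z)\|_2\le1,$$

where $g$ has rank at most $d$ and may take either sign. The vectors $\xi$ and $\chi$ may have any finite dimension. Every bounded cost is $(d,\sigma)$-structured for every $d$ and some $\sigma$. Write $\tau=\mathbb E_x\mathrm{TV}(q(\cdot|x),p(\cdot|x))$.

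**Theorem 4.4 (Regret for Costs of Arbitrary Rank).**

*(a) If $f$ is $(d,\sigma)$-structured, some rule with at most $8(d+1)$ candidates satisfies, for all $p$ and $q$,*

$$\Phi\big(L^*+4\sigma\tau,\;L^*+\mathrm{Regret}_q(p)\big)\le\Delta^{\mathcal S}_{\rm CW}.$$

*Consequently,*

$$\mathrm{Regret}_q(p)\le4\sigma\tau+2\sqrt{(L^*+4\sigma\tau)\Delta^{\mathcal S}_{\rm CW}}+2\Delta^{\mathcal S}_{\rm CW}.$$

*(b) Let $f(y,z)=1+\langle y,\chi(z)\rangle$, where $y$ ranges over the Euclidean unit ball and the $\chi(z)$ are arbitrary points of that ball. Define the Kolmogorov widths*

$$w_k=\min_{\dim E\le k}\ \max_z\ \mathrm{dist}(\chi(z),E),$$

*where $E$ ranges over linear subspaces. Then (a) holds with $\sigma=w_k$ and $8(k+2)$ candidates. Conversely, for every rule with at most $k$ candidates and every $\tau\in(0,1]$, some pair $p,q$ at distance $\tau$ has $\Delta^{\mathcal S}_{\rm CW}=0$ and regret at least $w_{k+1}\tau$.*

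For every cost in (b), the residual term is therefore optimal up to constant factors in its coefficient and in the number of candidates.

This theorem gives the two training losses distinct roles, whereas the proof of Eq. (1) discards the diffusion term. CWCE controls the low-rank part, which may be unbounded. Distribution learning need only control $\tau$, which is multiplied by the size of the residual. Likelihood-weighted diffusion training does this through the KL divergence, up to a prior-mismatch term (Song et al., 2021).

**Example: advertising coverage.** Anonymous (2026) use the cost $f(y,z)=\sum_{j=1}^K\prod_{i=1}^m(1-z_iy_{ij})$ with budget $b$. Suppose $b\sum_iy_{ij}^2\le\rho^2$ for each $j$. For every integer $t\ge0$, Appendix B.4 shows that this cost is $(d,\sigma)$-structured with

$$d=\sum_{l\le t}\binom ml,\qquad\sigma=K\sum_{l>t}\frac{\rho^l}{l!}.$$

Thus $O(m^t)$ candidates leave a residual that decays factorially in $t$.

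### 4.5 A MODEL CAN BE EVALUATED ON ITS OWN CORE

Because the core depends on the model, one might worry that a poor model could select candidates that make it look good on a sample. The next result rules this out.

Let $\widehat{\mathcal L}(p'\mid p)$ be the average CWCE loss of $p'$ on $n$ independent observations, computed on the cores $\mathcal C_p(x_i)$. For a model class $\mathcal P$, define

$$\mathrm{gap}(p)=\widehat{\mathcal L}(p\mid p)-\min_{p'\in\mathcal P}\widehat{\mathcal L}(p'\mid p).$$

This is the improvement available from refitting with the candidates frozen.

**Proposition 4.5 (A Finite-Sample Certificate).** *Let $f$ take values in $[0,1]$ and have rank at most $d$. Let $\mathcal P$ consist of $N$ models with positive profiles, one of which is $q$. Put $\iota=4d\log(2N/\delta)/n$. With probability at least $1-\delta$, we have $\mathrm{gap}(q)\le\iota$ and, for all $p\in\mathcal P$,*

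$$\mathrm{Regret}_q(p)\le4\sqrt{L^*(\mathrm{gap}(p)+2\iota)}+4(\mathrm{gap}(p)+2\iota).$$

A model of smallest gap therefore has regret $O(\sqrt{L^*\iota}+\iota)$. This is a statement about CWCE. Direct minimization of the non-differentiable empirical decision cost avoids the factor $d$; see Foster & Krishnamurthy (2021, Section 3.1).

## 5 CONCLUSION

For costs of rank $d$, CWCE on $4d$ model-dependent candidates has the same optimal regret bound as CWCE on all decisions. Fixed candidates cannot achieve this, and neither can fewer than $3d-8$ adaptive ones. For general costs, the additional error is governed by the residual of a low-rank approximation.

Like Eq. (1), our results use exact model expectations and do not account for Monte Carlo error. The precise threshold between $3d-8$ and $4d$ remains open, as does finding a core of linear size with polynomially many oracle calls.

## APPENDIX

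Appendix A gives the constructions announced in Section 3. Appendix B proves the results of Section 4 in order.

## A CANDIDATE SELECTION PROCEDURE

By Eq. (A.4) below, Theorem 4.2 holds with $T\cup\{\hat z\}$ in place of the core whenever $T$ is $\theta$-spanning with $\theta\le(e-1)^{-2}=0.3386\ldots$

**Listed decision sets.** Bhaskara et al. (2023, Lemma 3.1 and Corollary 3.5) analyze local search over sets of $n\ge d$ distinct vectors. With improvement threshold $1+\delta$, it stops after $O(d\delta^{-1}\log n)$ exchanges. Every unselected vector then has a representation with squared coefficient norm at most $(d+n\delta)/(n-d+1)$. Taking $n=4d-1$ and $\delta=1/400$ gives $\theta\le1.01/3<(e-1)^{-2}$.

**Implicit decision sets.** A *2-approximate barycentric spanner* is a subset of at most $d$ vectors that represents all the others with coefficients in $[-2,2]$. One can be found with $O(d^2\log d)$ linear optimizations (Awerbuch & Kleinberg, 2008), after $O(d^2)$ optimizations to identify the span.

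**Algorithm 1: Candidate selection with an oracle**

1. Compute $\hat z$ and set $T=\emptyset$.
2. Repeat $12d$ times, or until no decisions remain: add to $T$ the decisions of a 2-approximate barycentric spanner of $\{\phi(z):z\notin T\cup\{\hat z\}\}$.
3. Return $T\cup\{\hat z\}$.

Each remaining vector has $12d$ representations with disjoint supports, each of squared norm at most $4d$. Their average has squared norm at most $1/3$, as required.

The oracle must maximize $\langle w,\psi(z)\rangle/v(z)$ outside a given list of decisions. For additive costs on $b$-subsets, this takes polynomial time. The complement of a list of $\ell$ decisions splits into at most $m\ell$ classes specified by binary prefixes, and each class is a ratio problem of the kind solved by Megiddo (1979).

## B PROOFS RELATED TO SECTION 4

### B.1 PROOFS RELATED TO SECTION 4.1

All lower bounds use a single context. The following lemma makes the diffusion term negligible. It combines the rare-event idea of Anonymous (2026, Theorem 4.1) with the insensitivity of score matching to mixture weights (Wenliang & Kanagawa, 2020).

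**Lemma B.1.** *For $\mu\in\mathbb R_+^J$ and small $\eta>0$, let*

$$\nu_\eta(\mu)=(1-\eta\|\mu\|_1)\delta_0+\eta\sum_j\mu_j\delta_{e_j/\eta},$$

*a distribution with mean $\mu$. If every coordinate of $\mu'$ is positive, then $q=\nu_\eta(\mu)$ and $p=\nu_\eta(\mu')$ satisfy $D_{\rm KL}(q\|p)\to0$ and $\Delta_{\rm DM}\to0$ as $\eta\to0$.*

*Proof.* Each of the $J+1$ terms of the KL divergence is $O(\eta)$.

Fix a timestep and put $\kappa=\bar\alpha_t/(1-\bar\alpha_t)$. Denote the atoms by $y^{(i)}$, their masses under $p$ by $p_i$, and the Gaussian densities of their noised versions by $\varphi_i$. The noise-prediction error is $\kappa$ times the squared error of the posterior mean of $y$ under $p$.

The posterior mass of atom $j$ is at most

$$\min\{1,p_j\varphi_j/(p_i\varphi_i)\}\le\sqrt{p_j\varphi_j/(p_i\varphi_i)}.$$

Also, $\int\sqrt{\varphi_i\varphi_j}=\exp(-\kappa\|y^{(i)}-y^{(j)}\|^2/8)$. By Jensen's inequality, the expected error given $y=y^{(i)}$ is at most

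$$\kappa\sum_{j\ne i}\sqrt{p_j/p_i}\,\|y^{(i)}-y^{(j)}\|^2e^{-\kappa\|y^{(i)}-y^{(j)}\|^2/8}=O\big(\eta^{-5/2}e^{-\kappa/(8\eta^2)}\big).$$

There are finitely many timesteps, so $0\le\Delta_{\rm DM}\le\mathcal L_{\rm DM}(p)\to0$. ∎

**Proof of Theorem 4.1.** Identify decisions with subsets, and relabel so that $z_0=\{1,\dots,b\}\notin\mathcal S$. For $M>1$, take the mean vectors

$$\mu=(\underbrace{0,\dots,0}_{b},\,1,\,M,\dots,M),\qquad\mu'=\Big(\underbrace{\tfrac{b+1}{b^2},\dots,\tfrac{b+1}{b^2}}_{b},\,\tfrac1{b^2},\,M,\dots,M\Big).$$

The decisions fall into three types.

- For $z_0$, we have $u=0$ and $v=1+1/b$.
- Every other $b$-subset of $\{1,\dots,b+1\}$ has $u=v=1$.
- Every remaining decision has $v\ge M$ and $|u-v|\le3$.

The model selects a decision of the second type. Hence $L^*=0$ and the regret is $1$. Taking $c_0=1$ in Eq. (2) and using $\mathrm{kl}(a,c)\le(a-c)^2/c$ gives $D_{\mathcal S}\le9|\mathcal Z|/M$.

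Multiply both mean vectors by $R$, which multiplies the regret and $D_{\mathcal S}$ by $R$. Choose $M$ large, and then apply Lemma B.1 with $\eta$ small. ∎

### B.2 PROOFS RELATED TO SECTION 4.2

We use three properties of $\Phi$:

$$\Phi(L,L')=\sup_{0\le t<1}\big[L\log(1-t)+L'\log(1+t)\big],\tag{A.1}$$

$$\Phi(L,L')\le\mathrm{kl}(L,c)+\mathrm{kl}(L',c)\qquad(c>0),\tag{A.2}$$

$$\Phi(L,L')\ge\frac{(L'-L)^2}{2(L+L')}\qquad(L<L').\tag{A.3}$$

For $L<L'$, the first follows by optimizing at $t=(L'-L)/(L'+L)$, taking a limit if $L=0$. The second follows by optimizing at $c=(L+L')/2$. Both are immediate when $L\ge L'$. The third is Pinsker's inequality. By Eq. (A.1), $\Phi$ is nonincreasing in its first argument.

Part (a) of the next lemma is due to Mikhalev & Oseledets (2018). Part (b), used in Appendix B.4, is a regularized version in the spirit of kernel experimental design (Camilleri et al., 2021).

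**Lemma B.2.** *Let $W$ be finite. For $z\in W$, let $\phi_z\in\mathbb R^d$ and let $\chi_z$ be a vector of norm at most one.*

*(a) Let $n\ge d$ and let $T$ be a maximum-volume $n$-subset as in Section 3, with $T=W$ if $|W|\le n$. Every $z\in W\setminus T$ has a representation $\phi_z=\sum_{s\in T}\alpha_s\phi_s$ with $\|\alpha\|^2\le d/(n-d+1)$.*

*(b) There is a set $T$ of size at most $8d-1$ such that every $z\in W\setminus T$ has a representation $\phi_z=\sum_{s\in T}\alpha_s\phi_s$ with*

$$\|\alpha\|^2+\tfrac18\Big\|\chi_z-\sum_{s\in T}\alpha_s\chi_s\Big\|^2\le\tfrac13.$$

*Proof.* Work in the span of the $\phi_z$. For (a), put $X_z=\phi_z$ and $P=0$. For (b), put $n=8d-1$ and $X_z=(\phi_z,\chi_z)$, and let $P$ project onto the second block. We may assume $|W|>n$.

Choose $T$ of size $n$ maximizing the determinant of

$$M=\sum_{s\in T}X_sX_s^\top+8P.$$

Some $n$-subset of the $\phi_z$ spans, so the maximizing $M$ is positive definite.

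Fix $z\notin T$. Put $M'=M+X_zX_z^\top$ and $H_{ss'}=X_s^\top M'^{-1}X_{s'}$ for $s,s'\in T\cup\{z\}$. Then $0\preceq H\preceq I$. Removing $s$ multiplies $\det M'$ by $1-H_{ss}$. Maximality of $T$ therefore gives

$$H_{zz}=\min_sH_{ss}\le\frac{\operatorname{tr}H}{n+1}.$$

In (a), $\operatorname{tr}H\le d$. In (b), consider a vector $\beta$ with $\sum_s\beta_s\phi_s=0$, and put $w=\sum_s\beta_s\chi_s$. Since $M'\succeq8P$,

$$\beta^\top H\beta=\sup_\zeta\big[2\langle(0,w),\zeta\rangle-\zeta^\top M'\zeta\big]\le\|w\|^2/8.$$

These vectors $\beta$ form a subspace of codimension at most $d$. Computing the trace in an orthonormal basis adapted to that subspace gives $\operatorname{tr}H\le d+\frac18\sum_s\|\chi_s\|^2\le2d$. Thus $H_{zz}\le1/4$ in (b).

By the Sherman–Morrison formula, $X_z^\top M^{-1}X_z=H_{zz}/(1-H_{zz})$. This is at most $d/(n-d+1)$ in (a) and at most $1/3$ in (b). Finally, put $\zeta=M^{-1}X_z$ and $\alpha_s=\langle X_s,\zeta\rangle$. Then

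$$X_z=\sum_{s\in T}\alpha_sX_s+8P\zeta,\qquad X_z^\top M^{-1}X_z=\|\alpha\|^2+\tfrac18\|8P\zeta\|^2,$$

which proves both parts. ∎

The next lemma converts this Euclidean control into control of a divergence. It uses the fact that a nonnegative cost cannot have relative error below $-1$.

**Lemma B.3.** *Let $F(h)=h^2G(h)$ on $[-1,\infty)$, where $G$ is positive and nonincreasing, $G(-1)=1$, and $F$ is nondecreasing on $[0,\infty)$. Let $\beta\ge1$ and $\theta\ge\beta^{-2}$. If $h_0,h_s\ge-1$ and $h_0^2\le\theta\sum_{s\in T}h_s^2$, then*

$$F(h_0)\le\frac{\beta^2\theta}{\min\{1,F(\beta)\}}\sum_{s\in T}F(h_s).$$

*Proof.* Put $t=|h_0|$ and $H=(\sum_sh_s^2)^{1/2}\ge t/\sqrt\theta$. Since $h_s\le H$ for each $s$,

$$\sum_sF(h_s)\ge H^2G(H)\ge F(t/\sqrt\theta)\ge\frac{t^2}{\theta}G(\beta t)=\frac{F(\beta t)}{\beta^2\theta}.$$

If $h_0\ge0$, then $F(\beta t)\ge F(h_0)$. If $h_0<0$, then $t\le1$ and $F(h_0)\le t^2$, so $F(\beta t)\ge t^2F(\beta)\ge F(\beta)F(h_0)$. ∎

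We have $\mathrm{kl}(a,c)=cF(a/c-1)$ for

$$F(h)=(1+h)\log(1+h)-h,\qquad G(h)=\int_0^1\frac{1-t}{1+th}\,dt.$$

These functions meet the hypotheses, and $F(e-1)=1$. Put $\Gamma_\theta=\max\{1,(e-1)^2\theta\}$. Taking $\beta=e-1$, and enlarging $\theta$ to $\beta^{-2}$ if necessary, gives for all $a,a_s\ge0$ and $c>0$:

$$(a-c)^2\le\theta\sum_s(a_s-c)^2\quad\Longrightarrow\quad\mathrm{kl}(a,c)\le\Gamma_\theta\sum_s\mathrm{kl}(a_s,c).\tag{$*$}$$

Since $(e-1)^2<3$, we have $\Gamma_{1/3}=1$.

**Proof of Theorem 4.2.** We show that whenever $\mathcal S$ contains $\hat z$ and a $\theta$-spanning set $T$,

$$\Phi\big(u(z^*),u(\hat z)\big)\le\Gamma_\theta D_{\mathcal S}.\tag{A.4}$$

If $u(\hat z)=0$ or $z^*=\hat z$, the left side vanishes. If $u(\hat z)>0=v(\hat z)$, then $D_{\mathcal S}=\infty$ for every $\mathcal S\ni\hat z$. These observations also cover the degenerate core, so assume that none of these cases occurs.

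**Step 1: Rescaling makes the predicted profile constant.** Let $c_0>0$ attain the minimum in Eq. (2), and put

$$r(z)=\omega(z)u(z),\qquad c=c_0v(\hat z).$$

By homogeneity, $\mathrm{kl}(r(s),c)=\omega(s)\,\mathrm{kl}(u(s),c_0v(s))$. Since $\omega\le1$ and $\omega(\hat z)=1$,

$$\sum_{s\in\mathcal S}\mathrm{kl}(r(s),c)\le D_{\mathcal S},\qquad r(\hat z)=u(\hat z),\qquad r(z^*)\le u(z^*).\tag{A.5}$$

Both $u$ and $v$ are linear in $\psi$. Hence $r-c=\omega\cdot(u-c_0v)$ is linear in $\phi$.

**Step 2: The candidates dominate the term of the optimal decision.** We claim that

$$\mathrm{kl}(r(z^*),c)\le\Gamma_\theta\sum_{s\in T}\mathrm{kl}(r(s),c).$$

This is immediate if $z^*\in T$. Otherwise, linearity gives $r(z^*)-c=\sum_{s\in T}\alpha_s(r(s)-c)$ with $\|\alpha\|^2\le\theta$. The claim then follows from Cauchy–Schwarz and $(*)$.

Because $\hat z\notin T$, Eqs. (A.2) and (A.5) yield

$$\Phi(u(z^*),u(\hat z))\le\Phi(r(z^*),r(\hat z))\le\mathrm{kl}(r(z^*),c)+\mathrm{kl}(r(\hat z),c)\le\Gamma_\theta D_{\mathcal S}.$$

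This proves Eq. (A.4).

**Step 3: Averaging over contexts loses nothing.** For the core, Lemma B.2(a) with $n=4d-1$ gives $\theta=1/3$. Write $R=\mathrm{Regret}_q(p)$. By Eqs. (A.1) and (A.4), every $t\in(0,1)$ satisfies

$$L^*\log(1-t)+(L^*+R)\log(1+t)\le\Delta^{\mathcal S}_{\rm CW}\le\epsilon/\lambda.$$

Thus $R$ is finite, and taking the supremum over $t$ gives Eq. (3).

Eq. (A.3) now gives $R^2\le2(2L^*+R)\epsilon/\lambda$. Solving this quadratic inequality proves Eq. (4). If $|\mathcal Z|\ge2$, then $u(\hat z)+\min_zu(z)\le\sum_zu(z)$, so $2L^*+R\le B$ and the last assertion follows. If $|\mathcal Z|=1$, the regret is zero. ∎

### B.3 PROOFS RELATED TO SECTION 4.3

**Construction.** Suppose the functions $h_z:\mathcal Z\to[-1,1]$, indexed by $z\in\mathcal Z$, span a space of dimension at most $d$ together with the constants. Define

$$f(y,\cdot)=\sum_z\big[y_z^+(1+h_z)+y_z^-(1-h_z)\big],\qquad y\in\mathbb R_+^{2|\mathcal Z|}.$$

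This cost is nonnegative and has rank at most $d$. Take $p=\nu_\eta(\mu')$ with all coordinates of $\mu'$ equal to $1/(2|\mathcal Z|)$. Then $v\equiv1$, and $\hat z$ is the first decision.

If $|\mathcal Z|>k$, the rule omits some decision $z_0$. We choose $q=\nu_\eta(\mu)$, with $\mu$ a coordinate vector, so that

$$u=1-h_{z_0}\ \text{ if }z_0\ne\hat z,\qquad u=1+h_{z_0}\ \text{ if }z_0=\hat z.$$

There are finitely many such choices, so Lemma B.1 gives $\Delta_{\rm DM}\to0$ uniformly over them. It remains to compare $\Phi$ with $D_{\mathcal S}\le\sum_{s\ne z_0}\mathrm{kl}(u(s),1)$.

**Proof of Theorem 4.3.**

*Part (a).* Take two decisions with $f(y,z)=y_z$, $u=(L+R,L)$ and $v=(1,1)$. Then $D_{\mathcal Z}=\Phi(L,L+R)$, and Lemma B.1 makes the diffusion excess arbitrarily small. Since $D_{\mathcal S}\le D_{\mathcal Z}$, this also proves $\Gamma(k,d)\ge1$.

*Part (b), upper bound.* For $k>d$, use $\hat z$ and a maximum-volume set of size $k-1$. Lemma B.2(a), Eq. (A.4) and Step 3 give

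$$\Gamma(k,d)\le\max\Big\{1,\frac{3d}{k-d}\Big\}\le\max\Big\{1,\frac{6d}{k-d+1}\Big\}.$$

For $k=d$, use the degenerate core if $v(\hat z)=0$. Otherwise let $\mathcal S$ be a maximum-volume $d$-subset of all the $\phi(z)$. If $u(\mathcal S)=0$, then $u\equiv0$ because $\mathcal S$ spans. If $u(\mathcal S)>0$, Step 1 applies. Then $(*)$ with $\theta=d$ bounds each of $\mathrm{kl}(r(z^*),c)$ and $\mathrm{kl}(r(\hat z),c)$ by $3dD_{\mathcal S}$. Hence $\Gamma(d,d)\le6d$.

*Part (b), lower bound.* For $k<d$, use the construction with $d$ decisions and $h_z=\mathbf 1_{\{z\}}$. Then $D_{\mathcal S}=0$ and the regret is $1$.

For $k\ge d$, put $j=k-d+1$ and $\gamma=\lfloor(k+1)/(2j)\rfloor$. If $\gamma\le1$, then $d<4j$ and part (a) suffices. Otherwise, partition $k+1$ decisions into $2j$ groups of size $\gamma$ or $\gamma+1$, and pair up the groups. For $z$ in a group $A$ with partner $A'$, let

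$$h_z=\mathbf 1_{\{z\}}+\frac1{|A|}\mathbf 1_{A'}.$$

The constants and all the $h_z$ have equal means on paired groups. These are $j$ independent linear constraints, so their span has dimension at most $k+1-j=d$.

If $z_0\ne\hat z$, then $L^*=0$ and $u(\hat z)\ge1/2$. If $z_0=\hat z$, then $L^*=1$ and $u(\hat z)=2$. In both cases Eq. (A.3) gives $\Phi(L^*,u(\hat z))\ge1/6$. On the other hand,

$$D_{\mathcal S}\le\sum_{s\ne z_0}h_{z_0}(s)^2\le\frac{\gamma+1}{\gamma^2}\le\frac3{2\gamma}.$$

Therefore $\Gamma(k,d)\ge\gamma/9\ge(k+1)/(36j)\ge d/(36j)$.

*Part (c).* The first assertion follows from Theorem 4.2 and part (a). For the second, let $\mathcal Z$ consist of a first decision $\hat z$ and the vertices of $j=\lfloor d/2\rfloor-1$ disjoint regular hexagons. Then $|\mathcal Z|=6j+1\ge3d-8>k$.

Put $h_{\hat z}=\mathbf 1_{\{\hat z\}}$. For a vertex $z$, let $h_z(s)$ be the cosine of the central angle between $s$ and $z$ when they lie on the same hexagon. Set $h_z(\hat z)=-1$ and $h_z=0$ elsewhere. Together with the constants, these functions span a space of dimension at most $2j+2\le d$.

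If $z_0=\hat z$, then $D_{\mathcal S}=0$ and the regret is $1$. Otherwise $u(z_0)=0$ and $u(\hat z)=2$. The other five vertices of that hexagon have costs $\frac12,\frac12,\frac32,\frac32,2$, and all remaining costs equal $1$. Since $27/4<e^2$,

$$D_{\mathcal S}\le(2\log2-1)+\big(\log\tfrac{27}4-1\big)<2\log2=\Phi(0,2).$$

The gap is a fixed positive number, so $\Gamma(k,d)>1$. ∎

### B.4 PROOFS RELATED TO SECTION 4.4

**Proof of Theorem 4.4.**

*Part (a).* Fix $x$, and let $\tau_x$ be the conditional total variation distance. We prove

$$\Phi\big(u(z^*)+4\sigma\tau_x,\,u(\hat z)\big)\le D_{\mathcal S}.\tag{A.6}$$

The degenerate cases are handled as in Appendix B.2.

Form $\psi(z)\in\mathbb R^{d+1}$ by appending $v(z)$ to the features of $g$. Apply Lemma B.2(b) to the pairs $(\omega(z)\psi(z),\omega(z)\chi(z))$ with $z\ne\hat z$. Let $\mathcal S=T\cup\{\hat z\}$, which has at most $8(d+1)$ elements.

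Define $r$ and $c$ as in Step 1, so that Eq. (A.5) holds. If $z^*\in\mathcal S$, then Eq. (A.6) follows from Eqs. (A.2) and (A.5). Suppose instead that $z^*\notin\mathcal S$.

Put $\vartheta=\mathbb E_{q(\cdot|x)}\xi-\mathbb E_{p(\cdot|x)}\xi$, which has norm at most $2\sigma\tau_x$. Writing $u-c_0v=(u-v)+(1-c_0)v$ shows that, for some $w$,

$$r(z)-c=\langle w,\omega(z)\psi(z)\rangle+\langle\vartheta,\omega(z)\chi(z)\rangle.$$

Lemma B.2(b) therefore gives

$$r(z^*)-c=\sum_{s\in T}\alpha_s(r(s)-c)+\langle\vartheta,\zeta\rangle,\qquad\|\alpha\|^2\le\tfrac13,\quad\|\zeta\|\le\sqrt{8/3}<2.$$

Let $a=\max\{0,\,r(z^*)-\langle\vartheta,\zeta\rangle\}$. Then $a\le u(z^*)+4\sigma\tau_x$. Truncation at zero cannot increase the distance to $c>0$, so

$$(a-c)^2\le\tfrac13\sum_{s\in T}(r(s)-c)^2.$$

By $(*)$, Eq. (A.2) and Eq. (A.5), we obtain $\Phi(a,u(\hat z))\le D_{\mathcal S}$. Monotonicity of $\Phi$ gives Eq. (A.6). Averaging and solving the quadratic inequality as in Step 3 completes (a).

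*Part (b).* Let $E$ attain $w_k$, with orthogonal projection $P_E$. The function $g=1+\langle y,P_E\chi(z)\rangle$ has rank at most $k+1$, and $\|\chi(z)-P_E\chi(z)\|\le w_k$. Hence $f$ is $(k+1,w_k)$-structured.

For the converse, take $p=\delta_0$, and let $E$ be spanned by the $\chi(s)$ with $s\in\mathcal S\cup\{\hat z\}$. If $w_{k+1}>0$, there are a decision $z_0$ and a unit vector $y_0\perp E$ with $\langle y_0,\chi(z_0)\rangle\le-w_{k+1}$. Put $q=(1-\tau)\delta_0+\tau\delta_{y_0}$. Then $u=v=1$ on $\mathcal S\cup\{\hat z\}$, while $u(z_0)\le1-\tau w_{k+1}$. If $w_{k+1}=0$, any mean-zero $q$ at distance $\tau$ from $p$ suffices. ∎

**The coverage example.** Expanding the products gives $f=\sum_l(-1)^l\langle\xi_l(y),\chi_l(z)\rangle$. The coordinates are indexed by $l$-subsets $A$ and equal

$$\xi_l(y)_A=\sum_j\prod_{i\in A}y_{ij},\qquad\chi_l(z)_A=\prod_{i\in A}z_i.$$

We have $\|\chi_l\|^2=\binom bl\le b^l/l!$ and $\|\xi_l\|\le K(\rho^2/b)^{l/2}/\sqrt{l!}$. Rescale each pair so that both norms are at most $(K\rho^l/l!)^{1/2}$. Concatenating the pairs with $l>t$, with signs absorbed into $\xi_l$, gives two vectors of norm at most $\sqrt\sigma$. A final rescaling gives norms at most $\sigma$ and $1$. The terms with $l\le t$ have rank at most $\sum_{l\le t}\binom ml$.

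### B.5 PROOFS RELATED TO SECTION 4.5

**Proof of Proposition 4.5.** Put $k=4d$.

**Step 1: The empirical loss controls a Hellinger distance.** We use the standard exponential-moment argument for likelihoods (Zhang, 2006). Fix a model $p$ and a map $x\mapsto\mathcal S(x)$ with $|\mathcal S(x)|\le k$. Put

$$c_0=\frac{u(\mathcal S)}{v(\mathcal S)},\qquad\rho_s=\frac{c_0v(s)}{u(s)},\qquad H=\sum_{s\in\mathcal S}\Big(\sqrt{u(s)}-\sqrt{c_0v(s)}\Big)^2.$$

The loss of $p$ minus the loss of $q$ is $\ell=-\sum_sf(y,s)\log\rho_s$. The weights $f(y,s)/k$ sum to at most one, so Jensen's inequality gives

$$\mathbb E\big[e^{-t\ell/k}\mid x\big]\le1+\frac1k\sum_su(s)(\rho_s^t-1).$$

The right side equals $1$ for $t=1$ and $1-H/(2k)$ for $t=1/2$.

Apply Markov's inequality to the product over the sample, twice for each model $p$: once with $t=1$ and $\mathcal S=\mathcal C_q$, and once with $t=1/2$ and $\mathcal S=\mathcal C_p$. A union bound over these $2N$ events shows that, with probability at least $1-\delta$,

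$$\mathrm{gap}(q)\le\iota,\qquad\mathbb E_xH\le\widehat{\mathcal L}(p\mid p)-\widehat{\mathcal L}(q\mid p)+2\iota\le\mathrm{gap}(p)+2\iota$$

for every $p$, where $H$ is computed on $\mathcal C_p$.

**Step 2: The Hellinger distance on the core controls regret.** The function $F(h)=(\sqrt{1+h}-1)^2$ satisfies Lemma B.3 with $G(h)=(1+\sqrt{1+h})^{-2}$, and $F(\sqrt3)>1/3$. The divergence $(\sqrt a-\sqrt c)^2=cF(a/c-1)$ is homogeneous, so Steps 1 and 2 of Appendix B.2 apply with $\beta=\sqrt3$ and $\theta=1/3$. For $z^*\ne\hat z$, they give

$$H\ge\big(\sqrt{r(\hat z)}-\sqrt c\big)^2+\tfrac13\big(\sqrt{r(z^*)}-\sqrt c\big)^2\ge\tfrac14\big(\sqrt{r(\hat z)}-\sqrt{r(z^*)}\big)^2.$$

Hence $\sqrt{u(\hat z)}\le\sqrt{u(z^*)}+2\sqrt H$ at every context. Minkowski's inequality yields

$$\sqrt{L^*+\mathrm{Regret}_q(p)}\le\sqrt{L^*}+2\sqrt{\mathbb E_xH}.$$

Squaring and applying Step 1 finishes the proof. ∎
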